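# Shorten, Then Round: A Short Proof of the Seminorm Error Bound for the Discrete Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete modulus of continuity (DMOC) measures the regularity of a function from finitely many samples. Dölz, Multerer and Palma have bounded the error of the seminorms it induces when the samples form a net. We give a self-contained proof of their theorem that takes a few lines. Two points are moved towards each other before they are rounded to the net, so that their distance does not grow. The triangle inequality and the monotonicity of the weight then give the bound. The argument also removes the dependence on the separation distance and lowers the constant from 4 to 2, which is optimal.

## 1 Introduction

The response of a neural network to small changes of its input is often summarized by a Lipschitz constant [Szegedy et al., 2014]. The modulus of continuity (MOC) records this response at every scale, and its discrete version, the DMOC, can be evaluated from data alone [Dölz and Multerer, 2025]. On this basis, Dölz et al. [2026] have developed a robustness diagnostic. Their main theorem compares a weighted seminorm of a continuous map $f$ with its discrete counterpart on an $r/2$-net with separation distance $q_N$. In the notation of Section 2, it reads

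$$0\le |f|_\rho-|f_N|_{\rho,N}\le \omega\big(\nu_\rho(f,\cdot),2r\big)+4\rho(q_N)^{-1}\omega(f,r) \tag{1}$$

for every nondecreasing weight $\rho$ and every $r$ smaller than the diameter of the domain, see [Dölz et al., 2026, Theorem 2.4].

The original proof, which is the only one we know of, discretizes both the domain and the range of scales. It introduces a third seminorm and splits the error in two. The first part is estimated by showing that the distances between data sites form a net of the interval of scales, partitioning this interval, and applying an error bound for piecewise constant interpolation [Dölz and Multerer, 2025, Lemma 3.4 and Theorem 6.1]. The second part is estimated by pointwise and uniform approximation results for the DMOC [Dölz and Multerer, 2025, Theorem 3.6 and Corollary 3.10], combined with the subadditivity of the MOC.

We observe that the scales need not be discretized. Since the weight is nondecreasing, it suffices to replace a pair of points by a nearby pair of data sites that are *no farther apart*. This leads to the following contributions.

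**A direct proof:** We derive (1) from the definitions. The intermediate seminorm, the partition, the interpolation operator and the four auxiliary results are not needed.

**A stronger bound:** The same proof replaces both $2r$ and $q_N$ in (1) by one freely chosen scale, and it gives the optimal constant 2 in place of 4.

The individual devices are familiar. Rounding a pair of points to a net and applying the triangle inequality is the idea behind [Dölz and Multerer, 2025, Theorem 3.6], the earlier argument closest to ours. Cutting a shortest path is the classical way to prove subadditivity of the MOC [DeVore and Lorentz, 1993]. Treating small and large scales separately is standard in interpolation inequalities for Hölder norms [Gilbarg and Trudinger, 2001].

Section 2 contains the definitions and the complete proof of (1). Section 3 compares the two bounds on examples and states the optimality of the constant, which is verified in Appendix A.

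## 2 Methodology

### 2.1 Modulus of continuity

Let $(D,d_X)$ be a compact metric space of diameter $T_D$ that is convex with respect to its metric. This means that any two points $\boldsymbol x,\boldsymbol x'\in D$ at distance $\ell$ are joined by a *shortest path*, i.e., an isometric map $\gamma\colon[0,\ell]\to D$ with $\gamma(0)=\boldsymbol x$ and $\gamma(\ell)=\boldsymbol x'$. The convex compact regions in $\mathbb R^{n_1}$ with a geodesic metric considered by Dölz et al. [2026] are of this kind, see also Remark 2.3.

Fix a continuous map $f$ from $D$ to a metric space $(Y,d_Y)$. Its *modulus of continuity* is

$$\omega(f,t):=\sup\big\{d_Y\big(f(\boldsymbol x),f(\boldsymbol x')\big):\boldsymbol x,\boldsymbol x'\in D,\ d_X(\boldsymbol x,\boldsymbol x')\le t\big\}.$$

Given a nondecreasing weight $\rho$, the *normalized MOC* and the associated *seminorm* are

$$\nu_\rho(f,t):=\rho(t)^{-1}\omega(f,t),\qquad |f|_\rho:=\sup_{t>0}\nu_\rho(f,t).$$

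For $\nu_\rho(f,\cdot)$ to be defined, $\rho(t)$ has to be positive for $t>0$. We allow $\rho(t)=\infty$, with $\infty^{-1}=0$, and we assume neither that $\rho$ is continuous nor that $|f|_\rho$ is finite.

Since $\omega(f,t)$ is constant for $t\ge T_D$, the supremum defining $|f|_\rho$ may be restricted to $(0,T_D]$. We measure the oscillation of the normalized MOC on this interval,

$$\omega\big(\nu_\rho(f,\cdot),s\big):=\sup\big\{|\nu_\rho(f,t)-\nu_\rho(f,t')|:t,t'\in(0,T_D],\ |t-t'|\le s\big\}.$$

Using a larger interval would only increase the upper bounds below.

### 2.2 Discrete modulus of continuity

Let $0<r<T_D$. Let $X_N\subset D$ be a set of $N$ *data sites* forming an *$r/2$-net*, so that the closed balls of radius $r/2$ around them cover $D$. Its *separation distance* $q_N$ is the least distance between two distinct sites. Because $r<T_D$, there are at least two balls. Because $D$ is connected, these finitely many closed sets cannot be pairwise disjoint. Hence

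$$q_N\le r. \tag{2}$$

Write $f_N:=f|_{X_N}$ and $Z_N:=\{d_X(\boldsymbol u,\boldsymbol u'):\boldsymbol u,\boldsymbol u'\in X_N\}$. The *DMOC* and the *discrete seminorm* are

$$\omega_N(f,t):=\max\big\{d_Y\big(f(\boldsymbol u),f(\boldsymbol u')\big):\boldsymbol u,\boldsymbol u'\in X_N,\ d_X(\boldsymbol u,\boldsymbol u')\le t\big\},$$

$$|f_N|_{\rho,N}:=\max_{z\in Z_N\setminus\{0\}}\rho(z)^{-1}\omega_N(f,z).$$

We first compare the discrete seminorm with the normalized MOC at a single scale.

**Theorem 2.1.** *Let $X_N$ be an $r/2$-net for $D$, where $0<r<T_D$. Then, for every $t>0$,*

$$\nu_\rho(f,t)\le |f_N|_{\rho,N}+2\rho(t)^{-1}\omega(f,r).$$

*Proof.* Let $\boldsymbol x,\boldsymbol x'\in D$ have distance $\ell\le t$. We have to bound $\rho(t)^{-1}d_Y(f(\boldsymbol x),f(\boldsymbol x'))$ by the right-hand side. For $\ell\le r$ this is clear, since then $d_Y(f(\boldsymbol x),f(\boldsymbol x'))\le\omega(f,r)$.

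For $\ell>r$, take a shortest path $\gamma$ from $\boldsymbol x$ to $\boldsymbol x'$, and choose sites $\boldsymbol u$ and $\boldsymbol u'$ within distance $r/2$ of $\gamma(r/2)$ and $\gamma(\ell-r/2)$, respectively. Then

$$d_X(\boldsymbol x,\boldsymbol u)\le r,\qquad d_X(\boldsymbol x',\boldsymbol u')\le r,\qquad z:=d_X(\boldsymbol u,\boldsymbol u')\le \tfrac r2+(\ell-r)+\tfrac r2\le t.$$

By the triangle inequality,

$$\rho(t)^{-1}d_Y\big(f(\boldsymbol x),f(\boldsymbol x')\big)\le\rho(t)^{-1}d_Y\big(f(\boldsymbol u),f(\boldsymbol u')\big)+2\rho(t)^{-1}\omega(f,r).$$

The first term on the right vanishes if $z=0$. Otherwise, since $\rho(z)\le\rho(t)$, it is at most $\rho(z)^{-1}\omega_N(f,z)\le|f_N|_{\rho,N}$. $\square$

The main theorem follows by cutting off the small scales.

**Theorem 2.2.** *Under the same assumptions, for every $s\in(0,T_D]$,*

$$0\le |f|_\rho-|f_N|_{\rho,N}\le\omega\big(\nu_\rho(f,\cdot),s\big)+2\rho(s)^{-1}\omega(f,r). \tag{3}$$

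*In particular, (1) holds.*

*Proof.* The lower bound follows from $\omega_N(f,\cdot)\le\omega(f,\cdot)$. For $t\in(0,T_D]$, set $t':=\max\{t,s\}$. Then $|t-t'|\le s$ and $\rho(t')\ge\rho(s)$, so Theorem 2.1 at the scale $t'$ gives

$$\nu_\rho(f,t)\le\omega\big(\nu_\rho(f,\cdot),s\big)+\nu_\rho(f,t')\le\omega\big(\nu_\rho(f,\cdot),s\big)+|f_N|_{\rho,N}+2\rho(s)^{-1}\omega(f,r).$$

Taking the supremum over $t$ proves (3). The choice $s=r$ implies (1), because $\rho(q_N)\le\rho(r)$ by (2). $\square$

**Remark 2.3.** *We understand convexity in terms of $d_X$, as this is what guarantees the subadditivity of the MOC used by Dölz et al. [2026]. The proof also works if one assumes only that the compact space $D$ is connected and that $\omega(f,\cdot)$ is subadditive. For $t>r$, round a pair at distance at most $t-r$ directly to the net. The resulting sites have distance at most $t$, so the estimate in the proof of Theorem 2.1 gives*

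$$\rho(t)^{-1}\omega(f,t-r)\le|f_N|_{\rho,N}+2\rho(t)^{-1}\omega(f,r).$$

*Now use $\omega(f,t)\le\omega(f,t-r)+\omega(f,r)$. The case $t\le r$ is again trivial. Thus both theorems hold with 3 in place of the factor 2, which still implies (1).*

## 3 Examples

### 3.1 Hölder and Lipschitz weights

Dölz et al. [2026] illustrate (1) with $f(x)=x^\alpha$ on $[0,1]$ and $\rho(t)=t^\beta$, where $0<\beta<\alpha\le1$. They obtain the rate $r^{\alpha-\beta}$ on quasi-uniform nets. Here $\omega(f,r)=r^\alpha$ and $\omega(\nu_\rho(f,\cdot),r)=r^{\alpha-\beta}$, so (3) with $s=r$ gives

$$0\le|f|_\rho-|f_N|_{\rho,N}\le3r^{\alpha-\beta}$$

on every $r/2$-net, however closely some of its sites cluster.

For the Lipschitz weight $\rho(t)=t$, the freedom in $s$ matters. If $f(x)=x$ on $[0,1]$, the right-hand side of (1) equals $4r/q_N\ge4$ on every net, while (3) with $s=1$ gives $2r$.

More generally, fix $t$ in Theorem 2.1, let $r\to0$, and then take the supremum over $t$. This shows that $|f_N|_{\rho,N}\to|f|_\rho$ along every sequence of $r/2$-nets with $r\to0$. For convex $D$, this recovers [Dölz and Multerer, 2025, Theorem 3.12] without the assumptions that the nets are nested and that $\nu_\rho(f,\cdot)$ is continuous and bounded.

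### 3.2 Optimality of the constant

The factor 2 accounts for one error at each of the two points. A function that oscillates between the sites incurs both.

**Theorem 3.1.** *Neither the factor 2 in (3) nor the factor 4 in (1) can be replaced by a constant smaller than 2, even for real-valued functions sampled at equidistant sites in $[0,1]$.*

The example is constructed in Appendix A.

## 4 Conclusion

The error bound of Dölz et al. [2026] follows from one geometric fact: in a convex domain, two points at distance greater than $r$ can be moved to an $r/2$-net, each by at most $r$, without increasing their distance. The resulting estimate does not involve the separation distance and has the best possible constant.

It shares two limitations with (1). It is an a priori bound that involves the MOC of the underlying function. Moreover, it concerns the exact DMOC and does not cover the minibatch approximation of Dölz et al. [2026], in which the two selected sites may lie in different batches.

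# Appendix

## A Technical Proofs

**Proof of Theorem 3.1.** Let $D=[0,1]$, $r=1/n$ with an integer $n\ge2$, and $X_N=\{0,r,2r,\dots,1\}$, so that $q_N=r$. For $j=0,\dots,n-1$, set $a_j:=(j+\frac14)r$ and $b_j:=(j+\frac34)r$. Let $f$ be the piecewise linear interpolant of the values

$$f|_{X_N}=0,\qquad f(a_j)=a_j-1,\qquad f(b_j)=b_j.$$

The inequalities $x-1\le f(x)\le x$ hold at all interpolation nodes, and hence on $[0,1]$. Therefore $\omega(f,t)\le1+t$. The pairs $(a_0,b_j)$ show that equality holds at $t=(j+\frac12)r$ for $j=0,\dots,n-1$.

Choose $\rho(t):=\min\{1,\omega(f,t)\}$, which is nondecreasing and positive for $t>0$. Then $\rho(q_N)=\rho(r)=1$ and $\nu_\rho(f,t)=\max\{1,\omega(f,t)\}$. By the monotonicity of the MOC,

$$1+t-r\le\nu_\rho(f,t)\le1+t\qquad\text{for }0<t\le1.$$

It follows that $|f|_\rho\ge2-r$ and $\omega(\nu_\rho(f,\cdot),2r)\le3r$, while $|f_N|_{\rho,N}=0$.

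Suppose that (1), or (3) with $s=r$, holds with a factor $C\ge0$ in its last term. Then

$$2-r\le3r+C(1+r).$$

Letting $n\to\infty$ gives $C\ge2$. $\square$
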